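# A sharp threshold for differentially private confidence regions in fixed-design regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the Wald ellipsoid of linear regression can be reproduced under $\mu$-Gaussian differential privacy. The model has standard normal errors and $p$ coefficients with $\|\theta\|^2\le p$. The design is any fixed matrix whose Gram matrix has spectrum in $[1,\kappa]$ and whose leverages are at most $h$. Neighboring data sets differ by the deletion of a row. Let $p,\kappa\to\infty$ and $h\to0$, under mild growth conditions, with $\mu^2/(ph^2\log\kappa)\to s$. If $s>1$, a private ellipsoid matches the Wald ellipsoid up to a dilation $1+o(1)$. If $s<1$, the minimax ratio of diameters, over regions of any shape, is $\kappa^{(1-s)/2+o(1)}$, and the ratio of volumes per dimension is also at least a power of $\kappa$. When neighbors differ by replacement, the critical value of $s$ lies between $1$ and $4$. For designs with $h\asymp p/n$, private inference therefore needs a sample of order $p^{3/2}\sqrt{\log\kappa}/\mu$ in the worst case. The optimal procedure combines noisy gradient descent with a robust inverse Hessian whose global sensitivity does not depend on the scale of the data.

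## 1 Introduction

A confidence region for a regression vector has a center and a shape. The shape comes from the Hessian of the loss, which depends on the covariates and is therefore confidential. Avella-Medina, Bradshaw and Loh (2023) compute the center by noisy gradient descent or a noisy Newton method, and obtain the shape by adding noise to the matrices in the sandwich formula. Their coverage theory holds the dimension and the curvature constants fixed. It leaves open how much privacy budget a confidence region needs when these quantities are large, and whether noisy optimization spends that budget well.

We answer both questions for linear regression with a fixed design. As in the theory of Huber (1973), no distribution is imposed on the covariates, and the design enters through its largest leverage $h$. Let $\kappa$ be the ratio of the known upper and lower bounds on the spectrum of the Gram matrix. For Gaussian errors and deletion neighbors, and in the asymptotic regime of Section 2.3, there is a phase transition at
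$$\mu^2=p\,h^2\log\kappa .$$
Our contributions are as follows.

(a) **Noisy inversion.** We show that a leverage-capped inverse Hessian has global sensitivity $h$ in trace norm, for arbitrary unbounded covariates. Iterating its noisy release gives a private Hessian for any design with Gram matrix at most $\kappa I$. The result is as good, up to a factor of two, as the regularized Hessian with $O(p^{3/2}\sqrt{\log\kappa}/\mu)$ rows removed, and this order is optimal (Corollary 2).

(b) **Noisy gradient descent.** We run gradient descent with a clipping level and a noise level that shrink geometrically. Applied to blocks of covariates, it approximates the Hessian with squared privacy parameter $(1+o(1))ph^2\log\kappa$ (Theorem 1). No mechanism attains a smaller leading constant (Corollary 1).

(c) **Limits of private inference.** Above the threshold, we construct a region that matches the Wald ellipsoid to first order. Its coverage does not require the assumed bounds on the design or on $\theta$ to be correct. Below the threshold, we find the exact exponent of the minimax diameter and show that the minimax volume also diverges (Theorem 3). The lower bounds apply to arbitrary measurable sets. They hold even when $\theta$ is so small that zero is a rate-optimal estimate, so the obstacle is the release of the shape.

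### 1.1 Related literature

Private intervals and regions were constructed by Sheffet (2017), Karwa and Vadhan (2018) and Wang, Kifer and Lee (2019). More recent constructions use resampling (Pandey et al., 2026) or the exponential mechanism (Chen, Cho and Awan, 2026). Karwa and Vadhan also prove lower bounds for a univariate mean.

The closest work concerns covariance estimation for Gaussian data. Kamath et al. (2019) introduced recursive private preconditioning, which uses $\widetilde O(p^{3/2}\sqrt{\log\kappa}/\mu)$ observations under concentrated privacy. They note that packing arguments force a dependence on $\sqrt{\log\kappa}$. Kamath, Mouzakis and Singhal (2022) and Narayanan (2023) prove spectral-norm lower bounds that scale as $p^{3/2}$ and do not involve $\kappa$. To our knowledge, the product of the two factors was not known to be necessary. We prove that it is necessary for general designs and identify the constant. Our lower bounds make no claim about Gaussian random designs.

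Under $(\varepsilon,\delta)$-privacy, the dependence on $\kappa$ can be removed for data with small leverages (Brown, Hopkins and Smith, 2023; Brown, Hayes et al., 2024). Our results rule this out under Gaussian differential privacy. Gaucher et al. (2026) study the cost of an unknown covariance for point estimation.

Several of our tools come from elsewhere. The capped matrix of Section 3 is a regularized scatter M-estimator in the sense of Maronna (1976), and its weights are the leverage-reducing weights of Cohen et al. (2015). Its trace-norm sensitivity appears to be new. The schedule of Section 4 follows the feedback code of Schalkwijk and Kailath (1966). We analyze it by coupling with unclipped Gaussian iterates, as in Brown, Dvijotham et al. (2024). Random rotations that reveal a spectrum are standard in numerical linear algebra (Demmel, Dumitriu and Holtz, 2007). The lower bound refines the group privacy and mutual information argument of Bun and Steinke (2016).

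### 1.2 Outline

Section 2 sets up the problem. Sections 3 and 4 develop the two algorithms. Section 5 gives the lower bounds and the threshold theorem, and Section 6 lists what remains open. Proofs appear in the appendices.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_A^2=v^\top Av$, and $\preceq$ for the Loewner order. Clipping is denoted by $[v]_c=v\min\{1,c/\|v\|\}$. The letter $\Gamma$ stands for a matrix of independent standard normal entries. For square $\Gamma$, the matrix $\Xi=(\Gamma+\Gamma^\top)/2$ is a standard Gaussian vector in the space of symmetric matrices. Positive constants $c,C$ may change from line to line and depend only on their subscripts.

### 2.2 Gaussian differential privacy

A data set has $n$ rows $(x_i,y_i)\in\mathbb R^p\times\mathbb R$. Two data sets are *neighbors* if one arises from the other by deleting a row, that is, by setting it to zero. A mechanism is $\mu$-GDP if its outputs on any two neighbors are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$ (Dong, Roth and Su, 2022). We then say that it has *cost* $\mu^2$. Privacy is always required for all data sets.

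Adding $N(0,\sigma^2I)$ noise to a statistic of global sensitivity $\Delta$ has cost $\Delta^2/\sigma^2$, and costs add under adaptive composition. If two data sets differ by $N$ deletions, the Rényi divergences between the outputs of a $\mu$-GDP mechanism satisfy
$$D_{1+t}\le(1+t)N^2\mu^2/2,\qquad t>0.\tag{1}$$
Our lower bounds use only (1). They therefore also hold under $\mu^2/2$-zero-concentrated privacy (Bun and Steinke, 2016).

### 2.3 Confidence regions for fixed designs

Let $y=X\theta+\varepsilon$, with $\varepsilon\sim N(0,I_n)$ and $\|\theta\|^2\le p$. Put $H=X^\top X$, and consider the class of designs
$$\mathcal X=\Big\{X\in\mathbb R^{n\times p}:\ I\preceq H\preceq\kappa I,\ \ \max_i x_i^\top H^{-1}x_i\le h\Big\}.$$
Fix $\alpha\in(0,1)$. The Wald ellipsoid is $\mathcal W=\{\vartheta:\|\vartheta-\hat\theta\|_H^2\le\chi^2_{p,1-\alpha}\}$, where $\hat\theta$ is the least squares estimator. For large $p$, it is a translate of $\mathcal E_X=\{u:\|u\|_H^2\le p\}$ up to a dilation $1+o(1)$.

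We measure a Borel set $\mathcal C$ by its relative diameter and its relative volume radius,
$$D_X(\mathcal C)=\sup_{a,b\in\mathcal C}\frac{\|a-b\|_H}{2\sqrt p},\qquad V_X(\mathcal C)=\Big(\frac{\operatorname{vol}\mathcal C}{\operatorname{vol}\mathcal E_X}\Big)^{1/p}.$$
The first is the largest ratio, over all contrasts, between the widths of $\mathcal C$ and $\mathcal E_X$. The isodiametric inequality gives $V_X\le D_X$. Random regions are assumed jointly measurable.

**Definition 1.** Let $D^*$ be the infimum of those $R$ for which some $\mu$-GDP region $\mathcal C$ satisfies
$$\mathbb P_{X,\theta}\big(\theta\in\mathcal C,\ D_X(\mathcal C)\le R\big)\ge1-\alpha\tag{2}$$
for all $X\in\mathcal X$ and $\|\theta\|^2\le p$. Define $V^*$ in the same way, with $V_X$ in place of $D_X$.

Asymptotic statements refer to the following regime.

**Condition 1.** As $p\to\infty$, we have $\kappa\to\infty$, $h\to0$, $n\ge2p\lceil1/h\rceil$, $\log(n\log\kappa)=o(ph)$, and
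$$\frac{\mu^2}{ph^2\log\kappa}\to s\in[0,\infty].$$

A typical case has $\mu$ fixed, $n$ and $\kappa$ polynomial in $p$, and $h\asymp(p\log\kappa)^{-1/2}$.

## 3 Private Hessians via noisy inversion

One row can change $H$ by an unbounded amount. We work instead with the inverse of a reweighted Hessian. For $A\succ0$ and any $X$, consider the equation
$$G=A+\sum_{i=1}^nw_ix_ix_i^\top,\qquad w_i=\min\Big\{1,\frac h{x_i^\top G^{-1}x_i}\Big\}.\tag{3}$$

**Lemma 1.** *Equation (3) has a unique positive definite solution $G_A=G_A(X)$, with the following properties.*

1. *The matrix $G_A$ and the weights are nondecreasing in $A$.*
2. *At most $p/h$ weights are less than one. If $x_i^\top(A+H)^{-1}x_i\le h$ for all $i$, then $G_A=A+H$.*
3. *If $X'$ is obtained from $X$ by deleting a row, then $E=G_A(X')^{-1}-G_A(X)^{-1}$ satisfies $E\succeq0$ and $\operatorname{tr}(AE)\le h$.*

The weights minimize $\log\det(A+\sum_iw_ix_ix_i^\top)-h\sum_i\log w_i$ over $(0,1]^n$, which is a convex program in the variables $\log w_i$.

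Fix $\Lambda\succ0$ and a $p\times q$ matrix $J$ of rank $q$, and write $S(F)=(J^\top F^{-1}J)^{-1}$. When $J$ selects $q$ coordinates, $S(F)$ is a Schur complement. Starting from $Q_0\succ0$, with $m\ge q$ and $\delta\in(0,1]$, iterate
$$\Pi_t=Q_t^{1/2}J^\top G_{\Lambda+JQ_tJ^\top}^{-1}JQ_t^{1/2},\qquad Q_{t+1}=\frac12Q_t^{1/2}\Big(\Pi_t+\frac\delta{32}I+\frac{\delta}{96\sqrt m}\Xi_t\Big)^{-1}Q_t^{1/2}.\tag{4}$$
If the matrix in parentheses is not positive definite, set $Q_{t+1}=Q_t$.

**Proposition 1.** *Each step of (4) has cost $96^2mh^2/\delta^2$. Let $K\ge1$ and $T=\lceil3\log(2K/\delta)\rceil$. For every $X$ with $K^{-1}S(G_\Lambda)\preceq Q_0\preceq S(\Lambda+H)$, with probability at least $1-Te^{-m/2}$,*
$$(1+\delta)^{-1}S(G_\Lambda)\preceq Q_T\preceq S(\Lambda+H).$$

The proofs are in Appendix B. With $J=I$, the total cost already has the optimal order $ph^2\log\kappa$, but its constant is large. To reach the optimal constant we use the fact that the cost for a Schur complement is proportional to its own dimension.

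## 4 Private Hessians via noisy gradient descent

### 4.1 A shrinking noise schedule

Consider $n$ private rows $(z_i,v_i)\in\mathbb R^r\times\mathbb R^q$, together with any number of public rows. Let $Z=\sum z_iz_i^\top$, and let $B_*$ be the least squares coefficient of $v$ on $z$. Both are computed from all rows.

Fix $\gamma\in(0,1/10]$, numbers $0<b_1\le b_0$, and an integer $m$ with $q\le m\le p$. Assume $r\le p$. Define
$$a=1-\gamma,\qquad\bar h=(1+\gamma)h,\qquad\tau_t^2=\frac{a^tb_0^2}{\gamma^2m},\qquad c_t=(1+3\gamma)\tau_t\sqrt{m\bar h}.$$
Let $T$ be the first $t$ with $a^tb_0^2\le b_1^2$. Starting from $B_0=0$, iterate
$$B_{t+1}=B_t+\gamma\sum_{\text{private}}[v_i-B_tz_i]_{c_t}[z_i]_{\sqrt{\bar h}}^\top+\gamma\sum_{\text{public}}(v_i-B_tz_i)z_i^\top+\sqrt{\gamma a}\,\tau_t\Gamma_t.\tag{5}$$

**Proposition 2.** *The iterate $B_T$ has cost at most $(1+C\gamma)mh^2\{\log(b_0^2/b_1^2)+1\}$. Suppose that $I\preceq Z\preceq(1+\gamma)I$ and $\|B_*\|\le b_0$. Suppose also that every private row has $\|z_i\|^2\le\bar h$ and $\|v_i-B_*z_i\|\le b_1\sqrt h$. Then, with probability at least $1-(nT+1)e^{-\gamma^2m/2}$,*
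$$\|B_T-B_*\|\le\frac{4b_1}\gamma\sqrt{\frac pm}.$$

The error of the iterates is dominated by earlier privacy noise, which is Gaussian and independent of the design. The residual norms are therefore predictable, and the clipping level can be set just above them.

### 4.2 The optimal constant

**Theorem 1.** *Let $\lambda>0$ and $\gamma\in(0,1/10]$, and put $M=H+\lambda I$ and $L=\log(1+\kappa/\lambda)$. There is a mechanism that uses only $X$, has cost at most*
$$ph^2\{(1+C\gamma)L+C_\gamma\},$$
*and returns $\hat M\succ0$ with the following property. If $H\preceq\kappa I$ and $\max_ix_i^\top M^{-1}x_i\le h$, then*
$$\hat M\preceq M\preceq(1+\gamma)\hat M$$
*with probability at least $1-C_\gamma n(L+1)e^{-c\gamma^3p}$.*

The mechanism, given in Appendix C, is a private block Cholesky factorization. After a random rotation, the Schur complements of the blocks occupy nearly disjoint ranges of scales, so iteration (4) finds all of them cheaply. Almost the whole budget goes to iteration (5), which regresses each block on its predecessors.

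**Remark 1.** Theorem 1 applies to any sum of rank-one terms, one for each individual, that meets its hypotheses. Both matrices in the sandwich formula of Avella-Medina, Bradshaw and Loh have this rank-one form at a released parameter value.

## 5 Limits of private inference

### 5.1 Lower bounds

**Theorem 2.** *Let $\kappa\ge2$, $N=\lceil1/h\rceil$ and $n\ge2pN$, and put $\mathcal I=(N\mu/\sqrt p+C_\alpha)^2$. Let $\mathcal C$ be a $\mu$-GDP region.*

*(i) If (2) holds for all $X\in\mathcal X$ and $\theta\in\mathcal E_X$, then*
$$\log R^2\ge(1-1/p)\log\kappa-\mathcal I-C_\alpha.$$

*(ii) Suppose that the same holds with $V_X$ in place of $D_X$. Let $\epsilon\in(0,1)$ and $p\ge4/\epsilon$, and let $r,d\ge1$ be integers with $r+d\le(1-\epsilon)p$. Then*
$$\log R^2\ge\frac rp\log\kappa-\frac rd\,\mathcal I-C_{\alpha,\epsilon}.$$

The proof is in Appendix D. The hard designs contain directions that are each supported by only $N$ individuals. A short region has to reveal these directions, each of which takes about $\frac p2\log\kappa$ nats to describe. A group of $N$ individuals can transmit only about $N^2\mu^2/2$ nats.

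**Remark 2.** The response model enters only through the bound $\mathbb E_0(d\mathbb P_\theta/d\mathbb P_0)^2\le\exp(\|\theta\|_H^2)$. In logistic regression the left side equals $\prod_i\{1+\tanh^2(x_i^\top\theta/2)\}$, so Theorem 2 holds there without change.

### 5.2 The threshold

**Theorem 3.** *Assume Condition 1.*

*(i) If $s>1$, there is a $\mu$-GDP region $\mathcal C$ with two properties.*

- *It covers $\theta$ with probability tending to one, uniformly over all $X\in\mathbb R^{n\times p}$ and all $\theta\in\mathbb R^p$.*
- *Uniformly over $X\in\mathcal X$ and $\|\theta\|^2\le p$, with probability tending to one,*
$$\mathcal W\subseteq\mathcal C\subseteq\hat\theta+(1+o(1))(\mathcal W-\hat\theta).$$

*In particular, $V^*\le D^*\le1+o(1)$.*

*(ii) If $s\le1$, then*
$$D^*=\kappa^{(1-s)/2+o(1)}\qquad\text{and}\qquad V^*\ge\kappa^{(1-\sqrt s)^2/2-o(1)}.$$

The proof is in Appendix E.

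**Remark 3.** Avella-Medina, Bradshaw and Loh define neighbors by replacement of a row. A mechanism that is $\mu$-GDP for replacement is $\mu$-GDP for deletion. Conversely, one that is $\mu/2$-GDP for deletion is $\mu$-GDP for replacement. Under replacement, all our lower bounds thus hold as stated, and part (i) holds for $s>4$.

The same threshold governs private preconditioning.

**Corollary 1.** *Assume Condition 1. Let $K^*$ be the infimum of those $K$ for which some $\mu$-GDP matrix $\hat H$ satisfies $\hat H\preceq H\preceq K\hat H$ with probability at least $1-\alpha$ for every $X\in\mathcal X$. Then $K^*\to1$ if $s>1$, and $K^*=\kappa^{1-s+o(1)}$ if $s\le1$.*

Without any leverage assumption, the price of privacy can be counted in observations.

**Corollary 2.** *Let $\mu\le1$, $p\ge C$, $\kappa\ge C$ and $\log\log\kappa\le p/4$. Call $k$ sufficient if there is a $\mu$-GDP matrix $Q$ with the following property. For every $X$ with $H\preceq\kappa I$, with probability at least $1/2$, some set $\mathcal S$ of at most $k$ rows satisfies*
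$$\frac12\Big(I+\sum_{i\notin\mathcal S}x_ix_i^\top\Big)\preceq Q\preceq I+H.$$
*Let $k_0=p^{3/2}\sqrt{\log\kappa}/\mu$. Then $Ck_0$ is sufficient. If $n\ge k_0$, then $ck_0$ is not.*

## 6 Discussion

An iterative private method pays the square root of its number of steps, and this factor might seem to be an artifact of composition. For confidence regions with general designs it is intrinsic. No Gaussian differentially private mechanism avoids the factor $\sqrt{\log\kappa}$, and noisy gradient descent attains it with the best constant.

Three questions remain. Below the threshold, we know only that the exponent of $V^*$ lies between $(1-\sqrt s)^2/2$ and $(1-s)/2$. Under replacement, we have not located the critical value within $[1,4]$. Finally, the center of our region relies on the linear dynamics of least squares. We have not proved a matching upper bound for logistic regression or for heavy-tailed errors.

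## Appendix A. Standard inequalities

We use the following facts.

- If $\Gamma$ is $k\times l$ with $k\ge l$, each of the events $\|\Gamma\|>\sqrt k+\sqrt l+t$ and $\sigma_{\min}(\Gamma)<\sqrt k-\sqrt l-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Also $\mathbb P(\chi_k>\sqrt k+t)\le e^{-t^2/2}$.
- The volume $\omega_k$ of the unit ball of $\mathbb R^k$ satisfies $(c/k)^{k/2}\le\omega_k\le(2\pi e/k)^{k/2}$.
- A symmetric convex body $\mathcal K\subset\mathbb R^p$ and its polar satisfy $\operatorname{vol}\mathcal K\cdot\operatorname{vol}\mathcal K^\circ\le\omega_p^2$. This is the Blaschke–Santaló inequality.
- For a product probability measure $\rho^{\otimes r}$ and any law $\nu$ of $(u_1,\dots,u_r)$,
$$\mathrm{KL}(\nu\,\|\,\rho^{\otimes r})\le\sum_j\mathbb E_\nu\,\mathrm{KL}(\nu_{u_j\mid u_{-j}}\,\|\,\rho).\tag{6}$$
This is the subadditivity of entropy (Boucheron, Lugosi and Massart, 2013, Chapter 4).

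## Appendix B. Proofs for noisy inversion

### B.1 Proof of Lemma 1

Let $\mathcal T(G)$ be the right side of (3), with $w_i=1$ for zero rows. The map $\mathcal T$ is continuous and nondecreasing in the Loewner order, and its values lie between $A$ and $A+H$. Its iterates started at $A$ therefore increase to a fixed point $G$.

We claim that $0\prec F\preceq\mathcal T(F)$ implies $F\preceq G$. Let $b$ be the smallest number with $F\preceq bG$, and suppose $b>1$. Multiplying $G$ by $b$ multiplies each weight by at most $b$. Hence
$$F\preceq\mathcal T(bG)\preceq A+b(G-A)\prec bG,$$
which contradicts the choice of $b$. The claim gives uniqueness.

Increasing $A$ or restoring a deleted row increases $\mathcal T$ pointwise. By the claim, it increases the fixed point, and hence the weights. This proves part 1 and the inequality $E\succeq0$.

Multiplying (3) by $G^{-1}$ and taking traces gives
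$$p=\operatorname{tr}(AG^{-1})+\sum_i\min\{x_i^\top G^{-1}x_i,\,h\}.\tag{7}$$
Each weight below one contributes $h$ to the sum, so there are at most $p/h$ of them. The rest of part 2 follows by substituting $A+H$ into (3).

Finally, subtract the identities (7) for $X'$ and $X$. The terms of the retained rows are at least as large for $X'$ as for $X$, and the term of the deleted row is at most $h$. Thus $\operatorname{tr}(AE)\le h$. ∎

### B.2 Proof of Proposition 1

Apply Lemma 1 with $A=\Lambda+JQ_tJ^\top$. Deleting a row changes $\Pi_t$ by a positive semidefinite matrix of trace $\operatorname{tr}(JQ_tJ^\top E)\le h$. The Frobenius sensitivity is therefore at most $h$, which gives the cost.

Write $G_A=F_t+JQ_tJ^\top$. By monotonicity of the weights, $G_\Lambda\preceq F_t\preceq\Lambda+H$. Hence $S_t=S(F_t)$ lies between $S_-=S(G_\Lambda)$ and $S_+=S(\Lambda+H)$. The Woodbury identity gives $J^\top G_A^{-1}J=(S_t+Q_t)^{-1}$.

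With the stated probability, $\|\Xi_t\|\le3\sqrt m$ for all $t<T$. Then
$$2(S_t+Q_t)^{-1}\preceq Q_{t+1}^{-1}\preceq2(S_t+Q_t)^{-1}+\frac\delta8Q_t^{-1}.$$
The left inequality shows that $Q_t\preceq S_+$ implies $Q_{t+1}\preceq S_+$. The right one shows that $S_-\preceq bQ_t$ implies $S_-\preceq b'Q_{t+1}$, where
$$b'=\frac{2b}{1+b}+\frac{\delta b}8\le\frac12+\Big(\frac12+\frac\delta8\Big)b.$$
This affine map has slope at most $5/8$ and fixed point $(1-\delta/4)^{-1}\le1+\delta/2$. Starting from $b=K$, after $T$ steps we have $b\le1+\delta/2+(5/8)^TK\le1+\delta$. ∎

## Appendix C. Proofs for noisy gradient descent

### C.1 Proof of Proposition 2

One step has sensitivity $\gamma c_t\sqrt{\bar h}$ and noise variance $\gamma a\tau_t^2$. Its cost is
$$\gamma(1+3\gamma)^2m\bar h^2/a\le(1+C\gamma)\gamma mh^2.$$
Since $T\le\gamma^{-1}\log(b_0^2/b_1^2)+1$, the bound on the total cost follows.

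Now run (5) without clipping, using the same noise. Then
$$B_{t+1}-B_*=(B_t-B_*)(I-\gamma Z)+\sqrt{\gamma a}\,\tau_t\Gamma_t,\qquad\|I-\gamma Z\|\le a.$$
Thus $B_t-B_*$ is the sum of a deterministic matrix of norm at most $a^tb_0$ and a matrix with independent $N(0,\Sigma_t)$ rows. Induction gives $\Sigma_t\preceq\tau_t^2I$, because $a^2\tau_t^2+\gamma a\tau_t^2=\tau_{t+1}^2$.

For $t<T$, both $b_1$ and $a^tb_0$ are at most $a^{t/2}b_0=\gamma\tau_t\sqrt m$. For each private row, except with probability $e^{-\gamma^2m/2}$, we therefore have
$$\|v_i-B_tz_i\|\le\sqrt{\bar h}\,\big\{b_1+a^tb_0+\tau_t(\sqrt q+\gamma\sqrt m)\big\}\le c_t.$$
If this holds for all $i$ and all $t<T$, the clipped and unclipped iterates coincide. Except with further probability $e^{-p/2}$,
$$\|B_T-B_*\|\le a^Tb_0+3\tau_T\sqrt p\le b_1+3b_1\gamma^{-1}\sqrt{p/m}.\qquad∎$$

### C.2 Proof of Theorem 1

#### C.2.1 Main argument

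We may assume $p\ge1/\gamma$, since otherwise the probability bound is vacuous. Put $m=\lceil\gamma p\rceil\le2\gamma p$. Rotate the covariates by a public Haar orthogonal matrix. Split the coordinates into consecutive blocks of size $m$, the last possibly smaller.

Let $M_k$ be the leading principal submatrix of $M$ on the first $k$ blocks. Let $S_k$ be the Schur complement of $M_{k-1}$ in $M_k$, with $S_1=M_1$. Write $\nu_1\ge\dots\ge\nu_p$ for the eigenvalues of $M$, which lie in $[\lambda,\lambda e^L]$. Dropping coordinates or increasing the ridge does not increase leverages. By Lemma 1, all weights in the calls to (3) below therefore equal one under the hypotheses of the theorem.

**Step 1: locating the spectrum.** Consider
$$f(t)=p-t\operatorname{tr}G_{(\lambda+t)I}^{-1},$$
which has sensitivity at most $h$. Release it at the grid points $t=\lambda e^j$, $0\le j\le\lceil L\rceil$, with noise variance $1/(\gamma p)$. The cost is at most $\gamma ph^2(L+2)$.

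Call the released values $\tilde f(t)$. For each integer $k$, let $t_k$ be the largest grid point with $\tilde f(t)\ge km$, or $\lambda$ if there is none. The sequence $t_k$ is nonincreasing. For every outcome, telescoping gives
$$\sum_k\log(t_{k-4}/t_{k+3})\le7(L+1).\tag{8}$$
By Lemma 3 below, with high probability every block satisfies
$$C_\gamma^{-1}t_{k+3}I\preceq S_k\preceq C_\gamma t_{k-4}I.\tag{9}$$

**Step 2: Schur complements.** For each $k$, apply Proposition 1 to the first $k$ blocks, with $J$ selecting block $k$ and
$$\Lambda=\lambda I,\qquad\delta=1,\qquad Q_0=C_\gamma^{-1}t_{k+3}I,\qquad K=C_\gamma^2\,t_{k-4}/t_{k+3}.$$
This gives $\hat S_k\preceq S_k\preceq2\hat S_k$. Each iteration costs $96^2mh^2$. By (8), there are at most $21L+C_\gamma$ iterations in total, whatever the data. Padding with dummy iterations makes their number deterministic. The cost of this step is thus at most $ph^2(C\gamma L+C_\gamma)$.

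**Step 3: regression.** We construct $\hat M_k\preceq M_k\preceq(1+\gamma)\hat M_k$ by induction, alternating this step with Step 4. Append the public rows $\sqrt\lambda e_1,\dots,\sqrt\lambda e_p$, so that the full Gram matrix is $M$. For $k\ge2$, put
$$z_i=\hat M_{k-1}^{-1/2}x_{i,<k},\qquad v_i=\hat S_k^{-1/2}x_{i,k},$$
where the second subscript selects blocks. Then $I\preceq Z\preceq(1+\gamma)I$. The Gram matrix $Z'=\hat S_k^{-1/2}S_k\hat S_k^{-1/2}$ of the least squares residuals satisfies $I\preceq Z'\preceq2I$.

For a private row, the block inversion formula gives
$$\|z_i\|_{Z^{-1}}^2+\|v_i-B_*z_i\|_{Z'^{-1}}^2=\|x_{i,\le k}\|_{M_k^{-1}}^2\le h.$$
Hence $\|z_i\|^2\le\bar h$ and $\|v_i-B_*z_i\|^2\le2h$. Since $\hat S_k\succeq\lambda I/2$, we also have $B_*B_*^\top\preceq\sum v_iv_i^\top\preceq2e^LI$.

Proposition 2 now applies with $b_1^2=2$ and $b_0^2=2e^L$. It returns $\hat B$ with $\|\hat B-B_*\|\le C_\gamma$, at cost $(1+C\gamma)mh^2(L+1)$. There are at most $p/m$ regressions, so their total cost is at most $(1+C\gamma)ph^2(L+1)$.

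**Step 4: refinement.** The vectors $(z_i,v_i-\hat Bz_i)$ are the images of the $x_{i,\le k}$ under a public invertible linear map. Their Gram matrix is
$$\begin{pmatrix}I&0\\B_*-\hat B&I\end{pmatrix}\begin{pmatrix}Z&0\\0&Z'\end{pmatrix}\begin{pmatrix}I&0\\B_*-\hat B&I\end{pmatrix}^{\!\top},$$
whose spectrum lies in $[C_\gamma^{-1},C_\gamma]$. Undoing the map gives a public matrix $Q_0$ with $Q_0\preceq M_k\preceq C_\gamma Q_0$. For $k=1$, take $Q_0=\hat S_1$.

Apply Proposition 1 with $J=I$, $\Lambda=\lambda I$, $\delta=\gamma$, and $p$ in place of $m$. This produces $\hat M_k$ at cost $C_\gamma ph^2$. There are at most $1/\gamma+1$ such calls.

Return the last $\hat M_k$, rotated back. Adding the costs gives the stated total. Adding the failure probabilities in Lemma 3 and Propositions 1 and 2 gives at most $C_\gamma n(L+1)e^{-c\gamma^3p}$. ∎

#### C.2.2 Supporting lemmas

**Lemma 2.** *Let $M\succ0$ have eigenvalues $\nu_1\ge\dots\ge\nu_p$, and let $l+m\le p$. With probability at least $1-2e^{-m^2/(32p)}$, the compression of $M$ to a uniformly random $l$-dimensional subspace has smallest eigenvalue at least $\{m/(12p)\}^2\nu_{l+m}$.*

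*Proof.* Work in the eigenbasis of $M$, and represent the subspace as the range of a $p\times l$ matrix $\Gamma$. Let $\Gamma_1$ consist of its first $l+m$ rows. Every Rayleigh quotient on the subspace is at least $\nu_{l+m}\sigma_{\min}(\Gamma_1)^2/\|\Gamma\|^2$. Since $\sqrt{l+m}-\sqrt l\ge m/(2\sqrt p)$, Appendix A gives $\sigma_{\min}(\Gamma_1)\ge m/(4\sqrt p)$ and $\|\Gamma\|\le3\sqrt p$ with the stated probability. ∎

**Lemma 3.** *Under the hypotheses of Theorem 1, the bounds (9) hold for all blocks with probability at least $1-C_\gamma(L+1)e^{-c\gamma^2p}$.*

*Proof.* We may assume $|\tilde f-f|\le1$ on the grid. Since $f(t)=\sum_i\nu_i/(\nu_i+t)$, for $1\le j\le p$ we have
$$j-pt/\nu_j\le f(t)\le j+p\nu_j/t.\tag{10}$$

Consider the lower bound. It is trivial if $t_{k+3}=\lambda$, because $S_k\succeq\lambda I$. Otherwise, put $j=(k+1)m$. Then $f(t_{k+3})\ge j+m$. This forces $j\le p$, and (10) gives $\nu_j\ge mt_{k+3}/p$. Now use $\lambda_{\min}(S_k)\ge\lambda_{\min}(M_k)$ and Lemma 2 with $l=km$.

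The upper bound is trivial if $t_{k-4}$ is the last grid point, which is always so for $k=1$. Otherwise, put $j=(k-2)m+1$. Then $f(et_{k-4})\le j-m$, and (10) gives $\nu_j\le ept_{k-4}/m$. Let $F$ be the trailing principal submatrix of $M^{-1}$ of size $l=p-(k-1)m$. Then $S_k$ is a principal submatrix of $F^{-1}$. The $(l+m)$th largest eigenvalue of $M^{-1}$ is $1/\nu_j$, so Lemma 2 gives $F^{-1}\preceq(12p/m)^2\nu_jI$.

A union bound over the blocks completes the proof. ∎

## Appendix D. Proof of Theorem 2

### D.1 Main argument

Take $r=1$ for part (i). Let $U$ have independent columns $u_1,\dots,u_r$ with law $\rho=N(0,I/p)$, and put $a=(\kappa-1)/9\ge\kappa/18$.

The design consists of $N$ copies of each $e_j/\sqrt N$ for $j\le p$, then $N$ copies of each $\sqrt{a/N}\,u_j$ for $j\le r$, and zero rows otherwise. Thus
$$H=I+aUU^\top.$$
A row repeated $N$ times has leverage at most $1/N$. The design therefore lies in $\mathcal X$ when $\|U\|\le3$, an event of probability at least $1-e^{-p/2}\ge1/3$. Write $\mathcal E_U$ for its ellipsoid. Call $\mathcal C$ *small* if $D_X(\mathcal C)\le R$ in part (i), or if $V_X(\mathcal C)\le R$ in part (ii).

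For $\theta\in\mathcal E_U$ and any event $E$, the Cauchy–Schwarz inequality gives $\mathbb P_\theta(E)^2\le e^p\,\mathbb P_0(E)$. Hence, when $\|U\|\le3$,
$$\mathbb P_0(\theta\in\mathcal C,\ \mathcal C\text{ is small})\ge(1-\alpha)^2e^{-p}=:2\eta.$$
Define
$$\mathcal B(\mathcal C)=\big\{U:\ \|U\|\le3,\ \ \mathcal C\text{ is small},\ \ \operatorname{vol}(\mathcal C\cap\mathcal E_U)\ge\eta\operatorname{vol}\mathcal E_U\big\}.$$
Average the previous bound over $\theta\in\mathcal E_U$, and then over $U$. When the responses are pure noise, we obtain $\mathbb P(U\in\mathcal B(\mathcal C))\ge\eta/3$.

Let $\beta$ be the supremum of $\rho^{\otimes r}(\mathcal B(\mathcal C))$ over all deterministic sets $\mathcal C$. Lemma 4 gives
$$\log(1/\beta)\le r\Big(\frac{N\mu}{\sqrt2}+\sqrt{\log(3/\eta)}\Big)^2\le\frac{rp}2\,\mathcal I.$$
Substituting the bound of Lemma 5 proves (i). Substituting that of Lemma 6 proves (ii). ∎

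### D.2 Supporting lemmas

**Lemma 4.** *If $\mathbb P(U\in\mathcal B(\mathcal C))\ge e^{-\ell}$ when $\theta=0$, then $\log(1/\beta)\le r(N\mu/\sqrt2+\sqrt\ell)^2$.*

*Proof.* Let $P$ be the joint law of $U$ and the output $Y$. Let $P_j$ be their joint law when the $N$ rows containing $u_j$ are deleted. Under $P_j$, the vector $u_j$ has law $\rho$ and is independent of $(u_{-j},Y)$. Apply (1) conditionally on $U$ and the responses, and then average. This gives $D_{1+t}(P\|P_j)\le(1+t)N^2\mu^2/2$.

Let $\tilde P$ be $P$ conditioned on $U\in\mathcal B(\mathcal C)$. Since $\tilde P\le e^\ell P$, Jensen's inequality gives
$$\mathrm{KL}(\tilde P\|P_j)\le\ell+\frac1t\log\mathbb E_{\tilde P}\Big(\frac{dP}{dP_j}\Big)^t\le\Big(1+\frac1t\Big)\ell+(1+t)\frac{N^2\mu^2}2.$$
The infimum over $t>0$ is $(N\mu/\sqrt2+\sqrt\ell)^2$.

The conditional law $\tilde P_{U\mid Y}$ is carried by a set of prior mass at most $\beta$. By (6) and the chain rule,
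$$\log\frac1\beta\le\mathbb E_{\tilde P}\mathrm{KL}(\tilde P_{U\mid Y}\|\rho^{\otimes r})\le\sum_j\mathbb E_{\tilde P}\mathrm{KL}(\tilde P_{u_j\mid u_{-j},Y}\|\rho)\le\sum_j\mathrm{KL}(\tilde P\|P_j).\qquad∎$$

**Lemma 5.** *In part (i), $\beta\le\sqrt\kappa\,(C_\alpha R/\sqrt\kappa)^p$.*

*Proof.* Suppose that $\mathcal B(\mathcal C)$ is nonempty. Then $\mathcal C$ is bounded. Since $\det H\le\kappa$ when $r=1$, we have $\operatorname{vol}\mathcal C\ge\eta\,\omega_pp^{p/2}/\sqrt\kappa$. The closed convex hull $\mathcal K$ of $\mathcal C-\mathcal C$ is a symmetric convex body of at least this volume.

For $u\in\mathcal B(\mathcal C)$ and $v\in\mathcal K$, we have $\sqrt a\,|u^\top v|\le\|v\|_H\le2R\sqrt p$. Thus $\mathcal B(\mathcal C)\subseteq2R\sqrt{p/a}\,\mathcal K^\circ$. Bound the density of $\rho$ by its maximum and apply the Blaschke–Santaló inequality:
$$\rho(\mathcal B(\mathcal C))\le\Big(\frac p{2\pi}\Big)^{p/2}\Big(2R\sqrt{\frac pa}\Big)^p\frac{\omega_p^2}{\operatorname{vol}\mathcal K}\le\frac{\sqrt\kappa}\eta\Big(2R\sqrt{\frac ea}\Big)^p.\qquad∎$$

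**Lemma 6.** *In part (ii), $\beta\le(C_{\alpha,\epsilon}R)^{pd}\kappa^{-rd/2}$.*

*Proof.* Call a $p\times d$ matrix $\Theta$ *spread* if $\det(\Theta^\top\Theta)\ge(c_0p)^d$, where $c_0\in(0,1)$ is chosen below.

First let the columns of $\Theta$ be independent $N(0,H^{-1})$ vectors. Their projections onto a $(p-r)$-dimensional subspace orthogonal to the columns of $U$ are standard normal. Hence $\det(\Theta^\top\Theta)$ dominates a product of $d$ independent chi-square variables, each with at least $\epsilon p$ degrees of freedom.

Put $t=\epsilon p/4\ge1$. Each such variable has moment of order $-t$ at most $\mathbb E(\chi^2_{4t})^{-t}\le\{e/(2t)\}^t$. By Markov's inequality, $\Theta$ fails to be spread with probability at most $(2ec_0/\epsilon)^{td}$.

The uniform density on $\mathcal E_U$ is at most $C^p$ times the $N(0,H^{-1})$ density. We can therefore choose $c_0=c_0(\alpha,\epsilon)$ so that the matrices that are not spread occupy at most a fraction $\eta^d/2$ of $\mathcal E_U^d$.

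Now fix $\mathcal C$ with $\mathcal B(\mathcal C)$ nonempty, so that $0<\operatorname{vol}\mathcal C<\infty$. Draw the columns of $\Theta$ independently and uniformly from $\mathcal C$. For each $U\in\mathcal B(\mathcal C)$,
$$\mathbb P_\Theta\big(\Theta\in\mathcal E_U^d,\ \Theta\text{ is spread}\big)\ge\frac{(\eta\operatorname{vol}\mathcal E_U)^d}{2(\operatorname{vol}\mathcal C)^d}\ge\frac12\big(\eta R^{-p}\big)^d.\tag{11}$$

Conversely, fix a spread $\Theta$ and draw $U$ from the prior. The event $\Theta\in\mathcal E_U^d$ implies $\|\Theta^\top U\|_F^2\le dp/a$. The density of $\Theta^\top U$ on $\mathbb R^{d\times r}$ is at most $(2\pi c_0)^{-rd/2}$. Therefore
$$\mathbb P_U\big(\Theta\in\mathcal E_U^d\big)\le\Big(\frac{ep}{c_0ra}\Big)^{rd/2}\le C_{\alpha,\epsilon}^{pd}\,\kappa^{-rd/2},\tag{12}$$
where we used $(p/r)^r\le e^p$. Fubini's theorem applied to (11) and (12) proves the lemma. ∎

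## Appendix E. Proofs for the threshold

### E.1 Proof of Theorem 3(i)

Fix a small $\gamma\le1/100$. By Condition 1, each high-probability event below has probability tending to one, uniformly in $X$ and $\theta$.

**Shape and center.** Suppose that $X\in\mathcal X$ and $\|\theta\|^2\le p$. Apply Theorem 1 with $\lambda=\gamma$, and set $\hat H=\hat M/(1+\gamma)$. Then $\hat H\preceq H\preceq(1+3\gamma)\hat H$ with high probability.

The least squares residuals are centered normal with variance at most one. With high probability they are all at most $2\sqrt{\log n}=o(\sqrt{hp})$ in absolute value, and $\|\hat\theta\|_H\le3\sqrt{\kappa p}$.

Apply Proposition 2 with $3\gamma$ in place of $\gamma$, with no public rows, and with
$$z_i=\hat H^{-1/2}x_i,\qquad v_i=y_i,\qquad m=\lceil\gamma p\rceil,\qquad b_0=3\sqrt{\kappa p},\qquad b_1=\gamma^3\sqrt p.$$
The estimator $\tilde\theta=\hat H^{-1/2}B_T^\top$ then satisfies $\|\tilde\theta-\hat\theta\|_{\hat H}\le\gamma\sqrt p$. Its cost is at most $ph^2(C\gamma\log\kappa+C_\gamma)$.

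**Verification.** For arbitrary data, put $r_i=y_i-x_i^\top\tilde\theta$ and
$$\mathcal S=\{i:\|z_i\|^2\le2h\},\qquad\mathcal S'=\{i\in\mathcal S:|r_i|\le\sqrt{hp}\}.$$
Let $\psi$ denote clipping at $4\sqrt{hp}$. Consider
$$Z_1=\sum_{i\in\mathcal S}z_iz_i^\top,\qquad Z_2=\sum_{i\in\mathcal S'}z_iz_i^\top,\qquad g=\sum_{i\in\mathcal S}\psi(r_i)z_i.$$
Their sensitivities are $2h$, $2h$ and $4h\sqrt{2p}$. Release each matrix with noise $\gamma\Xi/(3\sqrt p)$ and the vector with noise $N(0,\gamma^2I/4)$. This costs $C_\gamma ph^2$. With high probability the three errors are at most $\gamma$, $\gamma$ and $\gamma\sqrt p$.

Accept if both released matrices are within $4\gamma$ of $I$ and the released vector has norm at most $3\gamma\sqrt p$. In that case return
$$\mathcal C=\big\{\vartheta:\|\vartheta-\tilde\theta\|_{\hat H}\le(1+15\gamma)\sqrt p\big\}.$$
Otherwise return $\mathbb R^p$. The total cost is at most $ph^2\{(1+C\gamma)\log\kappa+C_\gamma\}$. Since $s>1$, this is eventually below $\mu^2$ when $\gamma$ is small.

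**Size.** When $X\in\mathcal X$ and $\|\theta\|^2\le p$, with high probability every row belongs to $\mathcal S'$. Then $Z_1=Z_2$ is within $3\gamma$ of $I$, and $g=Z_1\hat H^{1/2}(\hat\theta-\tilde\theta)$ has norm at most $2\gamma\sqrt p$. The test therefore accepts. Since $\chi^2_{p,1-\alpha}/p\to1$, we get
$$\mathcal W\subseteq\mathcal C\subseteq\hat\theta+(1+C\gamma)(\mathcal W-\hat\theta).$$

**Coverage.** Let $X$ and $\theta$ be arbitrary. Suppose that the test accepts and that its noise obeys the bounds above. Then $Z_1$ and $Z_2$ are within $5\gamma$ of $I$, and $\|g\|\le4\gamma\sqrt p$.

Write $\hat H^{1/2}(\theta-\tilde\theta)=bu$, with $\|u\|=1$ and $b\ge0$. Define
$$\phi(t)=\sum_{i\in\mathcal S}\psi(r_i-tz_i^\top u)\,z_i^\top u.$$
Each summand is nonincreasing in $t$. The summands in $\mathcal S'$ are unclipped for $0\le t\le2\sqrt p$. Hence
$$\phi(0)-\phi(b)\ge(1-5\gamma)\min\{b,2\sqrt p\}.$$

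Next, $r_i-bz_i^\top u=\varepsilon_i$, and with high probability no $\varepsilon_i$ is clipped. Let $\Pi$ be the projection onto the column space of the design with the rows outside $\mathcal S$ deleted. Since $\hat H$ does not use $y$, the projection $\Pi$ is independent of $\varepsilon$. So $\|\Pi\varepsilon\|\le(1+\gamma)\sqrt p$ with high probability, and
$$|\phi(b)|\le\|Z_1\|^{1/2}\|\Pi\varepsilon\|\le(1+4\gamma)\sqrt p.$$
Together with $|\phi(0)|\le4\gamma\sqrt p$, these bounds give $b\le(1+15\gamma)\sqrt p$. Thus $\theta\in\mathcal C$.

Letting $\gamma\to0$ sufficiently slowly completes the proof. ∎

### E.2 Proof of Theorem 3(ii)

**Lower bounds.** Every $\mathcal E_X$ with $X\in\mathcal X$ lies in the parameter ball, and $\mathcal I=(s+o(1))\log\kappa$. Theorem 2(i) gives $D^*\ge\kappa^{(1-s)/2-o(1)}$.

In Theorem 2(ii), let $r/p\to x\in(0,1)$ and $d/p\to1-x-2\epsilon$, and then let $\epsilon\to0$. We obtain
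$$\liminf\frac{\log(V^*)^2}{\log\kappa}\ge\sup_{0<x<1}x\Big(1-\frac s{1-x}\Big)=(1-\sqrt s)^2.$$

**Upper bound.** If $s=0$, return the parameter ball, which has $D_X\le\sqrt\kappa$. Otherwise fix $\epsilon\in(0,s)$, and apply Theorem 1 with $\lambda=\kappa^{1-s+\epsilon}$.

With high probability, the ridge estimator $\theta_\lambda=M^{-1}X^\top y$ satisfies
$$\|\theta_\lambda-\theta\|_M\le\lambda\|\theta\|_{M^{-1}}+\|X^\top\varepsilon\|_{M^{-1}}\le3\sqrt{\lambda p}.$$
Also $\max_i|\varepsilon_i|\le\sqrt{hp}$ with high probability. It follows that $|y_i-x_i^\top\theta_\lambda|\le4\sqrt{h\lambda p}$ for all $i$, and that $\|\theta_\lambda\|_M\le5\sqrt{\kappa p}$.

Apply Proposition 2 with
$$z_i=\hat M^{-1/2}x_i,\qquad v_i=y_i,\qquad m=\lceil\gamma p\rceil,\qquad b_0=5\sqrt{\kappa p},\qquad b_1=4\sqrt{\lambda p},$$
treating the rows $\sqrt\lambda e_j$ as public with response zero. The resulting estimator has $\|\tilde\theta-\theta\|_{\hat M}\le C_\gamma\sqrt{\lambda p}$ with high probability. The $\hat M$-ellipsoid of this radius about $\tilde\theta$ thus covers $\theta$. Since $H\preceq(1+\gamma)\hat M$, it has $D_X\le C_\gamma\sqrt\lambda$.

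The total cost is at most $ph^2\{(s-\epsilon+C\gamma)\log\kappa+C_\gamma\}$, which is eventually below $\mu^2$ for small $\gamma$. Since $\epsilon$ is arbitrary, $D^*\le\kappa^{(1-s)/2+o(1)}$. ∎

### E.3 Proofs of the corollaries

*Corollary 1.* For the upper bound, take $\hat H=\hat M/(1+\lambda)$, with $\lambda$ chosen as in Sections E.1 and E.2. This gives $K=(1+\gamma)(1+\lambda)$. For $s=0$, take $\hat H=I$.

Conversely, suppose that $\hat H\preceq H\preceq K\hat H$. The region $\{\vartheta:\|\vartheta\|^2_{\hat H}\le p\}$ then contains $\mathcal E_X$ and has $D_X\le\sqrt K$. Theorem 2(i) gives the lower bound. ∎

*Corollary 2.* Apply Proposition 1 with $\Lambda=J=Q_0=I$, $m=p$, $\delta=1$, $K=1+\kappa$ and $h=c\mu/\sqrt{p\log\kappa}$. The cost is at most $\mu^2$. Take $\mathcal S$ to be the set of rows with weight below one in $G_I$. By Lemma 1, $|\mathcal S|\le p/h\le Ck_0$.

Conversely, suppose that $k=ck_0$ is sufficient. Put $N=\lceil16k/p\rceil$ and $h=1/N$, so that $2pN\le n$. For $X\in\mathcal X$, the removed rows have total leverage at most $p/16$. Consider
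$$H^{-1/2}\Big(I+\sum_{i\notin\mathcal S}x_ix_i^\top\Big)H^{-1/2}.$$
At most $p/8$ of its eigenvalues are below $1/2$, and none is below $1/\kappa$. The region $\{\vartheta:\|\vartheta\|_Q^2\le2p\}$ therefore has $V_X^2\le8\kappa^{1/8}$. It contains $\mathcal E_X$, because $Q\preceq2H$.

Theorem 2(ii), with $\alpha=1/2$, $\epsilon=1/3$ and $r=d=\lfloor p/3\rfloor$, now gives
$$\tfrac18\log\kappa\ge\tfrac14\log\kappa-\big(16c\sqrt{\log\kappa}+C\big)^2-C.$$
This is false when $c$ is small and $\kappa$ is large. ∎
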